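# THE PRIMAL-DUAL INTERIOR-POINT FILTER METHOD WITH INEXACT HESSIANS: SUBLINEAR CONVERGENCE AND LOWER COMPLEXITY BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point filter method of Silva, M. Ulbrich, S. Ulbrich, and Vicente admits Hessian approximations that are accurate only along the gradient of the Lagrangian. It keeps the $p$-th power of the norm of this gradient, $1\le p\le2$, below a multiple of the complementarity measure. We show that this combination can be slow when $p<2$. On a strongly convex quadratic program with three variables and one degenerate bound, exact Hessians give linear convergence. With BFGS updates along the gradient and suitable initial data, the method instead takes $\Theta(\epsilon^{-\varphi})$ iterations to reach accuracy $\epsilon$ whenever $\varphi=4/p-1-2/(1-\sigma)$ is positive, where $\sigma$ is the centering parameter.

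We also find the worst-case exponent over all admissible, bounded, uniformly positive definite approximations, for strongly convex bound-constrained quadratic programs and the best step lengths. Finally, for $p<2$, on well-conditioned quadratic programs with $O(\log^2(1/\epsilon))$ variables, every feasible method that follows the central neighborhood with bounded reduction ratios needs $\Omega(\log^2(1/\epsilon))$ gradients or Hessian-vector products. This order is attained. None of the three slowdowns occurs for $p=2$.

**Key words.** interior-point methods, primal-dual, filter, quasi-Newton updates, central neighborhood, lower bounds

## 1. Introduction.

Newton primal-dual interior-point methods for nonlinear programming are often globalized by keeping the residuals below a multiple of the complementarity measure $\mu$ [5]. M. Ulbrich, S. Ulbrich, and Vicente [14] combined such a neighborhood with a filter. Together with Silva [13], they extended the method to approximate Hessians by means of two changes. The approximation has to be accurate along only one vector, the gradient $r$ of the Lagrangian. The neighborhood requires $\|r\|^p\le M\mu$, with an exponent $p\in[1,2]$. Global convergence is proved in [13] when the primal-dual matrices have uniformly bounded inverses. No rate is given, and quasi-Newton updates are suggested as a way to meet the Hessian condition. In this paper we study which rates are possible. They turn out to depend strongly on $p$.

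Our first result concerns the BFGS update that makes the approximation exact along $r$. We minimize $\frac12\|x\|^2$ over a half-space of $\mathbb R^3$ whose boundary contains the origin. For $p=1$ and a centering parameter $\sigma<1/3$, the full filter method needs
$$\Theta\big(\epsilon^{-(1-3\sigma)/(1-\sigma)}\big)$$
iterations to reach $\mu\le\epsilon$ from certain initial data. These data can be arbitrarily close to the solution and to the exact Hessian, and the BFGS matrices converge to the exact Hessian. With exact Hessians the method converges linearly. Within this family of initial data we find the exact range of $(p,\sigma)$ in which the slowdown occurs. The example lacks strict complementarity, so it shows what is lost when the nonsingularity assumption of [13] is dropped.

Our second result gives the worst case permitted by the Hessian condition, for strongly convex bound-constrained quadratic programs and bounded, uniformly positive definite approximations. The condition allows an error of order $\Delta^{q-1}$ along $r$, where $\Delta$ is the step radius and $q\in(1,2]$. For $p<2$ and the best radii, the number of iterations is of order $\epsilon^{-\psi}$, with
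$$\psi=\max\Big\{\frac{2-p}{p},\ \frac{2-pq}{2p(q-1)}\Big\}.$$
For $p=2$, suitable radii give linear convergence.

One may hope to repair the case $p<2$ by a better update. Our third result limits all such repairs. On quadratic programs with condition number at most $\kappa$ and $O(\log^2(1/\epsilon))$ variables, following the neighborhood with feasible iterates and bounded reduction ratios requires $\Omega((\sqrt\kappa-1)\log^2(1/\epsilon))$ gradients or Hessian-vector products. Memory, computation, and randomization are unrestricted, and the hard problems have nondegenerate solutions. The order in $\epsilon$ is optimal, while the same problems can be solved with $O(\sqrt\kappa\log(1/\epsilon))$ gradients if the neighborhood is not followed.

Newton interior-point methods are known to lose superlinear convergence without strict complementarity [6, 9]. Here linear convergence is lost as well. Exactness along the residual is also used in adjoint Broyden methods, which converge superlinearly on nonsingular systems [11]. Upper complexity bounds for inexact, quasi-Newton, and gradient-based interior-point methods are given in [7, 8, 15]. The closest lower bounds concern one positive definite linear system [2, 3, 10, 12], whose cost is of order $\sqrt\kappa\log(1/\epsilon)$. We borrow the use of a hidden random orthogonal matrix from [3, 12], and the repetition of a constraint to steer the central path from [4]. We know of no earlier lower bound for the inexact-Hessian framework of [13].

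Section 2 recalls the framework and introduces the three-variable problem. BFGS updates are analyzed in Section 3, and general admissible approximations in Section 4. Section 5 treats arbitrary Hessian-free methods. An auxiliary lemma is proved in the appendix.

## 2. Interior-point framework.

We need the framework of [13] only for problems
$$\min f(x)\quad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{2.1}$$
where $f$ is quadratic with Hessian $Q\succ0$, and $A$ has full row rank or is absent. All primal-dual points $w=(x,y,z)$ in this paper satisfy $Ax=b$, a property that the steps preserve. We write
$$r=\nabla f(x)+A^Ty-z,\qquad \mu=x^Tz/n,$$
$X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, $e=(1,\dots,1)^T$, and $e_i$ for the coordinate vectors. As in [13, §5.1], some variables may be free. A free variable has $z_i=0$, has no complementarity condition, and is not counted in the average $\mu$.

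**2.1. Step computation.** Given a symmetric matrix $H$ and $\sigma\in(0,1)$, the normal step $s^n$ and the tangential step $s^t$ solve
$$H\Delta x+A^T\Delta y-\Delta z=v,\qquad A\Delta x=0,\qquad Z\Delta x+X\Delta z=v', \tag{2.2}$$
with $(v,v')=(0,\mu e-Xz)$ and $(v,v')=(-r,-(1-\sigma)\mu e)$, respectively. A radius $\Delta>0$ defines
$$\alpha^n=\min\{1,\Delta/\|s^n\|\},\qquad \alpha=\min\{\alpha^n,\Delta/\|s^t\|\},$$
where $\alpha^n=1$ if $s^n=0$. The trial point is $w^+=w(\Delta)=w+s$, with $s=(s_x,s_y,s_z)=\alpha^ns^n+\alpha s^t$. Thus $\|s\|\le2\Delta$, and
$$r^+=(1-\alpha)r+(Q-H)s_x, \tag{2.3}$$
$$x_i^+z_i^+=(1-\alpha^n)x_iz_i+\big(\alpha^n-\alpha(1-\sigma)\big)\mu+(s_x)_i(s_z)_i. \tag{2.4}$$
Since $\alpha\le\alpha^n\le1$, the last block of (2.2) also gives
$$x_i^+/x_i+z_i^+/z_i\ge1. \tag{2.5}$$

**2.2. Central neighborhood and Hessian condition.** For $\gamma\in(0,1)$, $M>0$, and $p\in[1,2]$, the neighborhood is
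$$\mathcal N=\{w:\ (x,z)>0,\ Xz\ge\gamma\mu e,\ \|r\|\le R\},\qquad R=(M\mu)^{1/p}.$$
The Hessian condition [13, (2.21)] is
$$\|(H-Q)r\|\le N\|r\|\Delta^{q-1}, \tag{2.6}$$
with $q\in(1,2]$. We allow $N=0$, which means $Hr=Qr$ and is the strongest form of the condition. For $N>0$ the condition involves the radius, and we then allow $H$ to depend on the trial radius.

**2.3. The filter method.** We refer to [13, Algorithm 3.1] as IPF. Iteration $k$ starts with a radius $\Delta_k^{in}$. This radius is reduced, if necessary, to ensure positivity and $Xz\ge\gamma\mu e$. It is then multiplied by $\nu\in(0,1)$ until $w_k(\Delta_k)\in\mathcal N$. A restoration phase is called if $\theta=\|Xz-\mu e\|$ exceeds, at $w_k$, a positive threshold depending on $\Delta_k$.

Otherwise the trial point is tested against an initially empty filter of pairs $(\theta,\theta_g)$, where $\theta_g=f+c\mu$ and $c>0$. Both new optimality measures of [13] take this form when $Ax=b$. Let *pred* be the decrease predicted by the linearization of $\theta_g$. If *pred* is smaller than a fixed multiple of $\theta(w_k)^2$, acceptance of the step adds $w_k$ to the filter. If not, the actual decrease must be at least $\eta\cdot\textit{pred}$.

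A rejected step leaves $w_k$ unchanged and halves the radius; we then put $\alpha_k=0$. After an accepted step, any $\Delta^{in}_{k+1}\ge\Delta_k$ may be chosen. We assume $\eta\le1/2$ throughout. The implementation in [13] uses $\eta=10^{-4}$.

Let $K(\epsilon)$ be the first index with $\mu_k\le\epsilon$. Note that
$$\mu_{k+1}\le(1-c_0\mu_k^{a})\mu_k\quad\text{for all }k, \tag{2.7}$$
with $c_0>0$, means linear convergence if $a=0$. If $a>0$, it gives $\mu_{k+1}^{-a}\ge\mu_k^{-a}+ac_0$, and hence $K(\epsilon)=O(\epsilon^{-a})$.

**2.4. A model problem.** Consider
$$\min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad x\in\mathbb R^3,\quad x_1\ge0. \tag{2.8}$$
There is only one bound, so $\theta\equiv0$ and $s^n=0$. In particular, IPF never calls restoration. Let $\mathcal M$ be the set of points
$$x=te_1+r,\qquad z=te_1,\qquad t>0,\quad r\perp e_1.$$
At such a point $\mu=t^2$, and $r$ is the gradient of the Lagrangian. Put $\tau=(1-\sigma)/2$ and, for $u\perp e_1$,
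$$H(u)=(I+e_1u^T)(I+ue_1^T)\succ0.$$
We abbreviate $\rho=\|r\|$ and $\omega=\|u\|$.

LEMMA 2.1. *Let $w\in\mathcal M$, $u\perp e_1$, and suppose that $H=H(u)-\frac{u^Tr}{\tau t}e_1e_1^T$ is positive definite. Then $(H-I)r=(u^Tr)e_1$, $w^+\in\mathcal M$, and*
$$t^+=(1-\tau\alpha)t,\qquad r^+=(1-\alpha)r+\tau\alpha t\,u,\qquad t-t^+\le\Delta. \tag{2.9}$$

*Proof.* We have $H(u)r=r+(u^Tr)e_1$ and $H(u)(e_1-u)=e_1$. Set
$$\Delta x=-r-\tau t(e_1-u),\qquad \Delta z=-\tau te_1.$$
Then $H\Delta x-\Delta z=-r$ and $z_1\Delta x_1+x_1\Delta z_1=-(1-\sigma)\mu$. Since $H\succ0$, this is the unique tangential step. The formulas follow, and $t-t^+\le\alpha\|s^t\|\le\Delta$. □

The next lemma shows that, when $u\perp r$, only the neighborhood can reduce the radius.

LEMMA 2.2. *Let $w\in\mathcal M\cap\mathcal N$ and $H=H(u)$, with $u\perp e_1$, $u\perp r$, and $\omega\le1$.*

i) *If $\alpha\tau^2t^2\omega^2\le\sigma^2R^2$, then $w^+\in\mathcal N$.*

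ii) *If $w^+\in\mathcal N$ and the filter is empty, then IPF accepts $w^+$ and the filter stays empty.*

*Proof.* By (2.9),
$$(\rho^+)^2=(1-\alpha)^2\rho^2+\alpha^2\tau^2t^2\omega^2. \tag{2.10}$$
Part i) follows from
$$(R^+/R)^2=(1-\tau\alpha)^{4/p}\ge(1-2\tau\alpha)^2=(1-\alpha+\sigma\alpha)^2\ge(1-\alpha)^2+\sigma^2\alpha.$$

On $\mathcal M$ we have $\theta_g=(c+\frac12)t^2+\frac12\rho^2$. Hence $\textit{pred}=\alpha((2c+1)\tau t^2+\rho^2)>0$, and $w$ is not added to the filter. The actual decrease is
$$\textit{pred}-\tfrac12\alpha^2\big((2c+1+\omega^2)\tau^2t^2+\rho^2\big)\ge\tfrac12\textit{pred},$$
because $(2c+2)\tau\le2c+1$. □

The lower bounds will count the iterations in the index interval
$$\mathcal I=\{k:\ \epsilon<\mu_k\le16\epsilon\}.$$

LEMMA 2.3. *Let $t_{k+1}=(1-\tau\alpha_k)t_k$ with $\alpha_k\in[0,1]$, and put $d_k=t_k-t_{k+1}$. If $\mu_0>16\epsilon$ and $K(\epsilon)<\infty$, then*
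$$\sum_{\mathcal I}d_k\ge\sqrt\epsilon,\qquad \frac12\le\sum_{\mathcal I}\alpha_k\le\frac4\tau.$$

*Proof.* Since $t_{k+1}>t_k/2$, the first $t_k\le4\sqrt\epsilon$ exceeds $2\sqrt\epsilon$. Thus $\sqrt\epsilon\le\sum_{\mathcal I}d_k\le4\sqrt\epsilon$. Now use $\alpha_k=d_k/(\tau t_k)$ and $\tau<1/2$. □

## 3. The filter method with BFGS updates.

The BFGS update for the pair $(r,Qr)$ is
$$H_{k+1}=H_k-\frac{H_krr^TH_k}{r^TH_kr}+\frac{Qrr^TQ}{r^TQr},\qquad r=r_{k+1}, \tag{3.1}$$
and it is skipped if $r=0$. It costs one Hessian-vector product, preserves positive definiteness, and gives (2.6) with $N=0$. We prove the following result.

THEOREM 3.1. *Apply IPF with the update (3.1) to problem (2.8). Let $w_0\in\mathcal M\cap\mathcal N$ with $r_0\ne0$, and let $H_0=H(u_0)$ with $u_0\perp e_1$, $u_0\perp r_0$, and $\omega_0\le1$. Put*
$$\varphi=\frac4p-1-\frac2{1-\sigma}.$$

i) *If $\varphi\le0$, or if $H_0$ is the exact Hessian, then $\mu_k\to0$ linearly. If $\varphi>0$, then $K(\epsilon)=O(\epsilon^{-\varphi})$ and $H_k\to I$.*

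ii) *If $\varphi>0$ and*
$$\varphi\tau^2t_0\,\omega_0\,\rho_0\ge2R_0^2, \tag{3.2}$$
*then $K(\epsilon)=\Theta(\epsilon^{-\varphi})$. The lower bound holds for every choice of radii that keeps the iterates in $\mathcal N$.*

Since $\varphi>0$ implies $p<2$, condition (3.2) holds for any fixed $\omega_0\in(0,1]$ and $\rho_0/R_0\in(0,1]$ once $\mu_0$ is small. For $p=1$ we have $\varphi=(1-3\sigma)/(1-\sigma)$.

The proof rests on the fact that BFGS preserves the family $H(u)$. The error $u$ turns with the residual, and the area that the two vectors span shrinks only by the factor $1-\alpha$. Short steps therefore correct little of the error, and the error keeps the steps short.

LEMMA 3.2. *For any choice of radii, $w_k\in\mathcal M$ and $H_k=H(u_k)$, with $u_k\perp e_1$ and $u_k\perp r_k$. Moreover, $\omega_{k+1}\le\omega_k$ and*
$$\omega_{k+1}\rho_{k+1}=(1-\alpha_k)\,\omega_k\rho_k. \tag{3.3}$$

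*Proof.* We use induction and Lemma 2.1. If $u_k=0$, all later matrices equal $I$. Otherwise $r_k\neq0$ by induction, and $r_{k+1}\ne0$ by (2.10). Let $P$ be the orthogonal projector onto $r_{k+1}^\perp$. For $Q=I$, the inverse form of (3.1) is $H_{k+1}^{-1}-I=P(H_k^{-1}-I)P$. Since $Pe_1=e_1$ and
$$H(u)^{-1}-I=uu^T-ue_1^T-e_1u^T,$$
we get $H_{k+1}=H(Pu_k)$. Finally, $\|Pu_k\|\rho_{k+1}$ is the area spanned by $u_k$ and $r_{k+1}=(1-\alpha_k)r_k+\tau\alpha_kt_ku_k$. This gives (3.3). □

We introduce the scaled quantities
$$V=(\tau t\omega/R)^2,\qquad Y=(\rho/R)^2\le1,\qquad W=VY.$$

LEMMA 3.3. *For consecutive iterates in $\mathcal N$ with $u\ne0$,*
$$W^+(\mu^+)^\varphi=\pi(\alpha)^2\,W\mu^\varphi,\qquad \pi(\alpha)=(1-\alpha)(1-\tau\alpha)^{-1/\tau}, \tag{3.4}$$
$$V^+\le\frac{1+3\alpha}{1+\alpha^2V^2/W}\,V, \tag{3.5}$$
$$\alpha^2W\le\min\{1,\ Y^+-Y+2\alpha\}. \tag{3.6}$$
*Furthermore, $\pi(\alpha)\le1$, and $\pi(\alpha)\ge\exp(-\alpha^2)$ if $\alpha\le1/2$.*

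*Proof.* By (3.3), $W^+/W=(1-\alpha)^2(1-\tau\alpha)^{2-8/p}$. Since $2-8/p=-2\varphi-2/\tau$, this is (3.4). Bernoulli's inequality gives $\pi\le1$. Also $\pi(\alpha)\ge(1-\alpha)\exp(\alpha)\ge\exp(-\alpha^2)$ for $\alpha\le1/2$.

By (2.10) and (3.3),
$$\frac{V^+}{V}=(1-\tau\alpha)^{2-4/p}\,\frac{(1-\alpha)^2Y}{(1-\alpha)^2Y+\alpha^2V}.$$
The first factor is at most $(1-\alpha/2)^{-2}\le1+3\alpha$. The second is at most $1/(1+\alpha^2V/Y)$. This proves (3.5).

Finally, (2.10), $R^+\le R$, and $V\ge W$ give $1\ge Y^+\ge(1-\alpha)^2Y+\alpha^2W$, which implies (3.6). □

*Proof.* (of Theorem 3.1) 1. By Lemma 2.2, no step is rejected, and a trial point with $\alpha V\le\sigma^2$ lies in $\mathcal N$. We have $\|s^t\|^2=\rho^2+\tau^2t^2(2+\omega^2)$ and $\rho/t\le R_0/t_0$. Hence $\tau t_k\le\|s_k^t\|\le C_1t_k$ for a constant $C_1$. Consequently,
$$j\le k,\ \ \Delta_j\le\Delta_k\quad\Longrightarrow\quad\alpha_k\ge(\tau/C_1)\alpha_j. \tag{3.7}$$
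If $u_0=0$, the radius is never reduced, and (3.7) gives linear convergence.

Let $u_0\ne0$. Define
$$\Lambda_k=(\mu_0/\mu_k)^{\max\{\varphi,0\}},\qquad c_1=\tau\nu\sigma^2/C_1,\qquad \bar V=\max\{V_0,\ 1/\alpha_0,\ 48W_0/c_1\}.$$
The sequence $\Lambda_k$ is nondecreasing, and $W_k\le W_0\Lambda_k$ by (3.4). We show by induction that $V_k\le\bar V\Lambda_k$.

Suppose that this holds up to index $k$. Let $j\le k$ be the last iteration in which the radius was reduced, or $j=0$ if there is none. In the first case the radius $\Delta_j/\nu$ failed, so $\alpha_jV_j>\nu\sigma^2$. In both cases $\alpha_j\ge\nu\sigma^2/(\bar V\Lambda_k)$, and (3.7) yields
$$\alpha_k\ge c_1/(\bar V\Lambda_k). \tag{3.8}$$
If $V_k\le\bar V\Lambda_k/4$, then $V_{k+1}\le4V_k\le\bar V\Lambda_{k+1}$. Otherwise $\alpha_kV_k^2/W_k\ge c_1\bar V/(16W_0)\ge3$, and (3.5) gives $V_{k+1}\le V_k$. This completes the induction.

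Now (3.8) implies (2.7) with $a=\max\{\varphi,0\}$. For $\varphi>0$ we also obtain
$$\omega_k^2=\frac{V_kR_k^2}{\tau^2\mu_k}=O\big(\mu_k^{1/\tau-2/p}\big)\to0,$$
since $1/\tau>2\ge2/p$. This proves i).

2. Consider arbitrary radii that keep the iterates in $\mathcal N$. Put $a=\varphi\tau/2<1/4$, so that (3.2) reads $W_0\ge a^{-2}$. If $W_k\ge W_0$, then $\alpha_k\le a$ by (3.6), and Lemma 3.3 gives
$$\log(W_{k+1}/W_k)\ge2\varphi\tau\alpha_k-2\alpha_k^2\ge2a\alpha_k.$$
With $A_k=\sum_{j<k}\alpha_j$, induction shows that $W_k\ge a^{-2}\exp(2aA_k)$. Thus $\alpha_k\le a\exp(-aA_k)$, and
$$\sum_k\alpha_k^2\le\sum_k\alpha_k\,a\exp(-aA_k)\le\exp(a^2)\int_0^\infty a\exp(-as)\,ds\le2.$$
By (3.4), $W_k\ge\exp(-4)W_0(\mu_0/\mu_k)^\varphi$ for all $k$.

We may assume $K(\epsilon)<\infty$. Sum (3.6) over $\mathcal I$, and use Lemma 2.3 and the Cauchy–Schwarz inequality:
$$\frac{\min_{\mathcal I}W_k}{4|\mathcal I|}\le\sum_{\mathcal I}\alpha_k^2W_k\le1+\frac8\tau.$$
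Hence $K(\epsilon)\ge|\mathcal I|=\Omega(\epsilon^{-\varphi})$. □

REMARK 3.1. These runs satisfy assumptions (A1)–(A4) of [13]: the data are smooth, the iterates and matrices are bounded, $H_k\succ0$, and (2.6) holds. Only (A5), the uniform bound on the inverse of the primal-dual matrix, fails. The initial data are special, and we make no claim about generic data. Updates that also use secant pairs are not covered by Theorem 3.1, but they are covered by Section 5. The `ipfilter` implementation reported in [13] uses $p=1$ with exact Hessians.

## 4. Worst-case rate under the Hessian condition.

We now allow any bounded, uniformly positive definite approximations satisfying (2.6). Define
$$\psi=\frac{2-p}p\ \ \text{ if }N=0,\qquad\psi=\max\Big\{\frac{2-p}p,\ \frac{2-pq}{2p(q-1)}\Big\}\ \ \text{ if }N>0.$$
Then $\psi=0$ exactly when $p=2$. For $p<2$ and $N>0$, the exponent is unbounded as $q\downarrow1$.

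THEOREM 4.1.

i) *Consider (2.1) without equality constraints, and let $w_0\in\mathcal N$ and $0<\lambda_1\le\lambda_2$. There is $\delta>0$ with the following property. Let $w_{k+1}=w_k(\Delta_k)$ with $\Delta_k=\delta\mu_k^{\psi+1/2}$, and let the matrices $H_k$ satisfy (2.6) and $\lambda_1I\preceq H_k\preceq\lambda_2I$. Then all iterates lie in $\mathcal N$. The convergence of $\mu_k$ is linear if $p=2$, and $K(\epsilon)=O(\epsilon^{-\psi})$ if $p<2$.*

ii) *Let $p<2$, and consider (2.8) with any $w_0\in\mathcal M\cap\mathcal N$. There is a rule $(w,\Delta)\mapsto H$ satisfying (2.6), with values in any prescribed neighborhood of the exact Hessian, such that $K(\epsilon)=\Omega(\epsilon^{-\psi})$ for all radii that keep the iterates in $\mathcal N$. For $N=0$, the rule does not depend on $\Delta$.*

Part ii) applies in particular to IPF. Part i) concerns the underlying iteration with prescribed radii and no filter.

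*Proof.* 1. Let $w\in\mathcal N$ with $\mu\le\mu_0$. The constants below do not depend on $w$, $H$, or $\delta$. For either system (2.2) we have $|v_i'|\le n\mu$, so
$$\Delta x_i\Delta z_i\le\frac{(v_i')^2}{4x_iz_i}\le\frac{n^2\mu}{4\gamma}.$$
The first block gives $\lambda_1\|\Delta x\|^2\le\Delta x^T\Delta z+R\|\Delta x\|$ and $\Delta z=H\Delta x-v$. Since $R=O(\sqrt\mu)$, it follows that $\|s^n\|,\|s^t\|\le C_2\sqrt\mu$.

For small $\delta$, the radius $\Delta=\delta\mu^{\psi+1/2}$ therefore gives
$$\alpha\ge\frac{\Delta}{C_2\sqrt\mu}=\frac{\delta\mu^\psi}{C_2}. \tag{4.1}$$
Hence
$$\Delta^2\le C_2\delta\alpha\mu^{1+\psi},\qquad \Delta^q\le C_2\delta^{q-1}\alpha\mu^{q/2+(q-1)\psi}.$$
We have $1+\psi\ge2/p\ge1$, and $q/2+(q-1)\psi\ge1/p$ if $N>0$. Given any $\delta'>0$, we can thus choose $\delta$ so that
$$\Delta^2\le\delta'\alpha\min\{\mu,R^2\},\qquad N\Delta^q\le\delta'\alpha R.$$

Since $|(s_x)_i(s_z)_i|\le2\Delta^2$, formula (2.4) yields
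$$\big|\mu^+-(1-\alpha(1-\sigma))\mu\big|\le2\delta'\alpha\mu,\qquad x_i^+z_i^+-\gamma\mu^+\ge\big((1-\gamma)\sigma-4\delta'\big)\alpha\mu.$$
For small $\delta'$ the products are at least $\gamma\mu^+>0$, and (2.5) shows that both factors are positive. By (2.3) and (2.6),
$$\|r^+\|^2\le(1-\alpha)^2R^2+4NR\Delta^q+4\|Q-H\|^2\Delta^2\le\big((1-\alpha)^2+C_3\delta'\alpha\big)R^2.$$
If $\delta'\le\sigma/4$, then also
$$(R^+)^2\ge(1-\alpha+\alpha\sigma/2)^2R^2\ge\big((1-\alpha)^2+\alpha\sigma^2/4\big)R^2.$$
Thus, for small $\delta'$, we have $w^+\in\mathcal N$ and $\mu^+\le(1-\tau\alpha)\mu$. By (4.1) and induction, (2.7) holds with $a=\psi$.

2. We use the matrices of Lemma 2.1 with $\|u\|\le\bar\omega$. Since $\rho/t\le R_0/t_0$, they are uniformly as close to $I$ as we wish when $\bar\omega>0$ is small. We may assume $K(\epsilon)<\infty$.

First choose $u\perp r$ with $\|u\|=\bar\omega$, so that $Hr=r$. By (2.10),
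$$\bar\omega^2d_k^2\le\rho_{k+1}^2-\rho_k^2+2\alpha_k\rho_k^2.$$
Summing over $\mathcal I$ and using Lemma 2.3 gives
$$\frac{\bar\omega^2\epsilon}{|\mathcal I|}\le\bar\omega^2\sum_{\mathcal I}d_k^2\le\Big(1+\frac8\tau\Big)(16M\epsilon)^{2/p}.$$
Hence $|\mathcal I|=\Omega(\epsilon^{-(2-p)/p})$.

If $N>0$, we may instead choose $u$ in the direction of $r$, with $\|u\|=\min\{\bar\omega,N\Delta^{q-1}\}$. For $r=0$, any direction orthogonal to $e_1$ will do. Then (2.6) holds. For small $\epsilon$ and $k\in\mathcal I$ we have $Nd_k^{q-1}\le\bar\omega$, so (2.9) gives $\rho_{k+1}\ge(1-\alpha_k)\rho_k+Nd_k^q$. By Hölder's inequality and Lemma 2.3,
$$\frac{N\epsilon^{q/2}}{|\mathcal I|^{q-1}}\le N\sum_{\mathcal I}d_k^q\le\Big(1+\frac4\tau\Big)(16M\epsilon)^{1/p}.$$
This gives the second exponent in $\psi$. Taking the rule with the larger exponent proves ii). □

## 5. A lower bound for arbitrary Hessian-free methods.

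A *Hessian-free algorithm* knows $A$, $b$, and the starting point, and accesses $f$ through an oracle. One call returns either $(f(x),\nabla f(x))$ at an arbitrary point or $Qv$ for an arbitrary vector. The algorithm may be randomized, and only oracle calls are counted. In this section all variables have bounds, and $L=\log(1/\epsilon)$.

For $\vartheta\in(0,1)$, a *$\vartheta$-path* is a sequence $w_0,\dots,w_K\in\mathcal N$ with
$$\mu_0=1,\qquad\mu_{k+1}\ge\vartheta\min\{\mu_k,1\},\qquad\mu_K\le\epsilon.$$
No other relation between its points is required.

THEOREM 5.1. *For all $\gamma,\vartheta\in(0,1)$ there is $c_*>0$ with the following property. Fix $p\in[1,2)$, $\kappa>1$, and $M\ge\kappa^2$. For every sufficiently small $\epsilon$ there is a random problem (2.1) with $n=O(L^2)$, $I\preceq Q\preceq\kappa I$, and deterministic $A$, $b$, and $w_0\in\mathcal N$, such that the following hold.*

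i) *A Hessian-free algorithm that makes at most*
$$c_*(2-p)(\sqrt\kappa-1)L^2$$
*calls returns a $\vartheta$-path with probability at most $1/100$.*

ii) *Every sequence in $\mathcal N$ that starts at $w_0$, satisfies (2.5), and stops at the first point with $\mu\le\epsilon$ is a $(\gamma/64)^2$-path.*

With $\vartheta=(\gamma/64)^2$, the bound therefore applies to IPF with any Hessian-free rule for $H_k$, any radii, and any centering parameters in $[0,1]$. The one proviso is that a restoration phase, if called, also moves within $\mathcal N$ by steps satisfying (2.5).

**5.1. The hard problems.** Let $2\le m<d$, $n=2d$, and $a_i=2^{-i}$ for $i=1,\dots,m$. Write
$$x=(\xi,\zeta,\chi)\in\mathbb R^m\times\mathbb R^{d-m}\times\mathbb R^d,\qquad\bar x=(\xi,\zeta-ne)\in\mathbb R^d.$$
For a matrix $B$ with $I\preceq B\preceq\kappa I$, consider
$$\begin{aligned}\min\ \ &f(x)=n\,a^T\xi+\tfrac12\bar x^TB\bar x+\tfrac12\|\chi\|^2\\ \text{s.t.}\ \ &\sum_i\xi_i/a_i=1,\qquad\chi_l=\sum_i\xi_i\ \ (l=1,\dots,d),\qquad x\ge0.\end{aligned} \tag{5.1}$$
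An oracle call can be simulated by one product with $B$. We put $U=\sum_i\xi_i\in[a_m,1/2]$ and assume $n\ge\max\{32,4\kappa^2,M^2\}$.

Let $w_0$ be the central point with $Xz=e$ of the problem with $B=I$. There $\zeta_i(\zeta_i-n)=1$, so $\|\bar x\|\le1$. For general $B$, its residual has norm $\|(B-I)\bar x\|\le\kappa$. Hence $w_0\in\mathcal N$ for every $B$.

The $d$ bounds on $\chi$ force $U$ to be of order $\sqrt\mu$. This confines most of $\xi$ to the coordinates with $a_i$ of order $\sqrt\mu$, so that points at different levels are linearly independent. The next lemma gives the estimates.

LEMMA 5.2. *Every $w\in\mathcal N$ satisfies $U\ge\gamma\sqrt{\min\{\mu,1\}}/16$. If $\mu\le1$ and $\hat\mu=\max\{\mu,a_m^2\}$, then*
$$a^T\xi\le4\hat\mu,\qquad U\le2\sqrt{\hat\mu},\qquad\min_l(z_\chi)_l\le16\sqrt{\hat\mu},\qquad\|(B\bar x)_\zeta\|\le(M+2)\mu^{1/p}.$$

*Proof.* For every feasible $x'$, strong convexity gives
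$$z^Tx'=n\mu+(\nabla f(x)-r)^T(x'-x)\le n\mu+f(x')-f(x)+\tfrac12\|r\|^2. \tag{5.2}$$

1. Let $\mu\le1$. Choose $k$ with $\sqrt{\hat\mu}/2\le a_k\le\sqrt{\hat\mu}$, and take $x'=(a_ke_k,ne,a_ke)$. Then $f(x')\le2n\hat\mu$ and $\|r\|^2\le M^2\mu\le n\mu$. Therefore
$$z^Tx'+f(x)\le4n\hat\mu.$$
All terms on the left are nonnegative, which gives the first and third bounds. The second follows from $U^2\le(a^T\xi)\sum_i\xi_i/a_i$.

Also $\|\zeta-ne\|^2\le8n$, so $\zeta_i\ge n/2$. Since $\zeta^Tz_\zeta\le n\mu$, we get $\|z_\zeta\|\le2\mu$. The fourth bound now follows from $(B\bar x)_\zeta=r_\zeta+z_\zeta$.

The lower bound on $U$ follows from $U(z_\chi)_l\ge\gamma\mu$ if $\mu\ge a_m^2$, and from $U\ge a_m$ otherwise.

2. Let $\mu>1$, so that $\|r\|\le M\mu$. Taking $k=1$ in the comparison point above, (5.2) gives $f(x)\le2n\mu^2$, and hence $\|\bar x\|\le2\sqrt n\,\mu$. Now use the equality in (5.2) with $x'=(e_1/2,\zeta,e/2)$. Since $\|\xi'-\xi\|\le1$ and $\|x'-x\|\le\sqrt n$,
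$$z^Tx'\le n\mu+n/4+2\kappa\sqrt n\,\mu+d/4+M\sqrt n\,\mu\le4n\mu.$$
Thus $\min_l(z_\chi)_l\le16\mu$ and $U\ge\gamma/16$. □

**5.2. Proof of the lower bound.** Let $S$ be a uniformly distributed $d\times d$ orthogonal matrix, and set
$$\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad B=\frac{(I-\beta S)(I-\beta S)^T}{(1-\beta)^2}.$$
Then $I\preceq B\preceq\kappa I$. Let $E=\mathbb R^m\times\{0\}\subset\mathbb R^d$, and let $\operatorname{vol}$ denote the square root of the Gram determinant. We need the following auxiliary result, whose proof is in the appendix.

LEMMA 5.3. *There is $C_\beta$ such that the following holds if $d\ge C_\beta(m+2T)$. For every algorithm making at most $T$ products with $B$, with probability at least $99/100$,*
$$\prod_{j=1}^J\|Bh_j-g_j\|\ge(1-\beta)^J\beta^{2T}\operatorname{vol}(g_1,\dots,g_J)$$
*holds simultaneously for all $J$, all queried vectors $h_1,\dots,h_J$, and all $g_1,\dots,g_J\in E$.*

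*Proof.* (of Theorem 5.1) Put
$$\Gamma=\frac{320}\gamma,\qquad\Xi=\frac{2\Gamma^4}\vartheta,\qquad c_*=\frac1{65\log\Xi},\qquad J=\Big\lfloor\frac L{2\log\Xi}\Big\rfloor,\qquad m=\lceil L\rceil.$$
Let $T=\lfloor c_*(2-p)(\sqrt\kappa-1)L^2\rfloor+J$ and $d=\lceil C_\beta(m+2T)\rceil$. Then $n=O(L^2)$. For small $\epsilon$, the assumptions on $n$ hold and $a_m^2<\epsilon\min\{\vartheta,(\gamma/64)^2\}$.

1. We first prove ii). Let $w,w^+$ be consecutive points with $\mu>\epsilon$, and put $\tilde\mu=\min\{\mu,1\}$. We may assume $\mu^+\le1$. By Lemma 5.2 and $U\le1/2$,
$$U\ge\gamma\sqrt{\tilde\mu}/16,\qquad(z_\chi)_l\ge\gamma\mu/U\ge\gamma\sqrt{\tilde\mu}/2.$$
Apply (2.5) to the coordinate $\chi_l$ for which $(z_\chi^+)_l$ is smallest. Lemma 5.2 at $w^+$ gives
$$1\le\frac{64}\gamma\sqrt{\frac{\max\{\mu^+,a_m^2\}}{\tilde\mu}}.$$
By the choice of $m$, this forces $\mu^+\ge(\gamma/64)^2\tilde\mu$.

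2. Suppose that the algorithm returns a $\vartheta$-path. For $j=1,\dots,J$, let $w^j$ be its first point with complementarity at most $\epsilon\Xi^{j-1}$. Its complementarity $\mu^j$ is at least $\vartheta\epsilon\Xi^{j-1}$. Thus
$$a_m^2<\mu^j\le\sqrt\epsilon,\qquad\mu^{j+1}\ge2\Gamma^4\mu^j.$$
The index sets $\{i:\ \sqrt{\mu^j}/\Gamma\le a_i\le\Gamma\sqrt{\mu^j}\}$ are therefore disjoint. Since $a^T\xi^j\le4\mu^j$ and $\sum_i\xi^j_i/a_i=1$, the entries of $\xi^j$ outside the $j$-th set sum to at most $5\sqrt{\mu^j}/\Gamma\le U^j/4$. Hence the vectors $h_j=\bar x^j/U^j$ satisfy, for all $\lambda\in\mathbb R^J$,
$$\Big\|\sum_j\lambda_jh_j\Big\|\ge\frac1{\sqrt m}\Big\|\sum_j\lambda_j\frac{\xi^j}{U^j}\Big\|_1\ge\frac{\|\lambda\|_1}{2\sqrt m}. \tag{5.3}$$

Let $g_j$ be the orthogonal projection of $Bh_j$ onto $E$. By Lemma 5.2,
$$\|Bh_j-g_j\|\le\frac{16(M+2)}\gamma(\mu^j)^{1/p-1/2}\le\frac{16(M+2)}\gamma\,\epsilon^{(2-p)/8}\stackrel{\rm def}{=}\delta.$$
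For small $\epsilon$ we have $\delta\le1/(4\sqrt m)$. Since $B\succeq I$, (5.3) shows that the least singular value of $(g_1,\dots,g_J)$ is at least $1/(4\sqrt m)$. Thus $\operatorname{vol}(g_1,\dots,g_J)\ge(4\sqrt m)^{-J}$.

3. The vectors $h_j$ are determined by the output. Extend the algorithm by querying them whenever they are defined, so that it makes at most $T$ products. If the output is a $\vartheta$-path and the event of Lemma 5.3 occurs, then
$$2T\log\frac1\beta\ge J\log\frac{1-\beta}{4\sqrt m\,\delta}=(1-o(1))\frac{(2-p)L^2}{16\log\Xi}.$$
Since $\log(1/\beta)\le2/(\sqrt\kappa-1)$, this gives
$$T\ge(1-o(1))\frac{(2-p)(\sqrt\kappa-1)L^2}{64\log\Xi}.$$
For small $\epsilon$ this contradicts the choice of $T$, and i) follows. □

REMARK 5.1. The solution of (5.1) is nondegenerate. Take $\xi=a_me_m$ and the minimizing $\zeta$, so that $\|B\bar x\|\le\kappa a_m$ and $\zeta>0$. After eliminating $\chi$, the partial derivatives in $\xi$ are $\partial_i=na_i+(B\bar x)_i+da_m$. The bound multipliers $\partial_i-(a_m/a_i)\partial_m$ are positive for $i<m$, and the equality Jacobian with respect to $(\xi_m,\chi)$ is nonsingular. Thus this point is the solution, and it satisfies strict complementarity and linear independence of the active constraints.

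**5.3. A matching upper bound.** The next result counts oracle calls only. Subproblems that do not involve $Q$ are solved exactly.

PROPOSITION 5.4. *Let $I\preceq Q\preceq\kappa I$, $M\ge1$, $p\in[1,2]$, and $\epsilon\le1/2$. From any $w_0\in\mathcal N$ with $\mu_0=1$, a $\vartheta$-path can be computed with*
$$O\Big(\sqrt\kappa\,\big[(2-p)L^2+L\log(2\kappa nM)\big]\Big)$$
*calls, where the constant depends only on $\vartheta$. A single point of $\mathcal N$ with $\mu=\epsilon$ can be computed with $O(\sqrt\kappa\,[L+\log(2\kappa nM)])$ calls.*

*Proof.* Let $w\in\mathcal N$ and $0<\mu'<\mu\le1$. Let $\Psi(x)=-\mu'\sum_i\log x_i$ on $\{Ax=b,\ x>0\}$, and $\Psi=+\infty$ elsewhere. Let $x^*$ minimize $F=f+\Psi$, and put $z_i^*=\mu'/x_i^*$. Then
$$\|x-x^*\|^2\le(x-x^*)^T(z-z^*+r)\le2n\mu+\|r\|\,\|x-x^*\|,$$
so $\|x-x^*\|\le(\sqrt{2n}+M)\sqrt\mu$.

For convex $f$ with $\kappa$-Lipschitz gradient and proper closed convex $\Psi$, the accelerated proximal gradient method started at $x$ gives, after $k$ gradient calls, a point with $F-F(x^*)\le2\kappa\|x-x^*\|^2/(k+1)^2$ [1, Theorem 10.34]. By strong convexity, $\lceil4\sqrt\kappa\rceil$ calls halve the distance to $x^*$. We restart the method until the resulting bound ensures $\|\tilde x-x^*\|\le(\mu')^{1/p}/(2\kappa)$.

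One proximal gradient step from $\tilde x$, with step size $1/\kappa$, gives $x'$ with $\|x'-x^*\|\le\|\tilde x-x^*\|$. Its optimality conditions provide multipliers with $X'z'=\mu'e$ and $r'=(Q-\kappa I)(x'-\tilde x)$. Hence $\|r'\|\le(\mu')^{1/p}$ and $w'\in\mathcal N$. The number of calls is
$$O\Big(\sqrt\kappa\,\log\frac{2\kappa nM\sqrt\mu}{(\mu')^{1/p}}\Big).$$
Summing over the levels $\mu_k=\vartheta^k$ proves the first claim. Taking $\mu=1$ and $\mu'=\epsilon$ proves the second. □

For $n=O(L^2)$, fixed $\kappa\ge2$, and $M\ge\kappa^2$, the worst-case cost of a $\vartheta$-path is therefore $\Theta((2-p)\sqrt\kappa L^2)$ as $\epsilon\to0$ when $p<2$. For $p=2$ it is $O(\sqrt\kappa L\log L)$.

## REFERENCES

[1] A. BECK, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[2] M. BRAVERMAN, E. HAZAN, M. SIMCHOWITZ, AND B. WOODWORTH, *The gradient complexity of linear regression*, arXiv:1911.02212, 2019.

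[3] M. DEREZIŃSKI, E. N. EPPERLY, AND R. A. MEYER, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842, 2026.

[4] A. DEZA, E. NEMATOLLAHI, AND T. TERLAKY, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), pp. 1–14.

[5] A. S. EL-BAKRY, R. A. TAPIA, T. TSUCHIYA, AND Y. ZHANG, *On the formulation and theory of the Newton interior-point method for nonlinear programming*, J. Optim. Theory Appl., 89 (1996), pp. 507–541.

[6] A. S. EL-BAKRY, R. A. TAPIA, AND Y. ZHANG, *On the convergence rate of Newton interior-point methods in the absence of strict complementarity*, Comput. Optim. Appl., 6 (1996), pp. 157–167.

[7] J. GONDZIO, *Convergence analysis of an inexact feasible interior point method for convex quadratic programming*, arXiv:1208.5960, 2012.

[8] J. GONDZIO AND F. N. C. SOBRAL, *Polynomial worst-case iteration complexity of quasi-Newton primal-dual interior point algorithms for linear programming*, arXiv:2208.08771, 2022.

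[9] R. D. C. MONTEIRO AND S. J. WRIGHT, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl., 3 (1994), pp. 131–155.

[10] A. S. NEMIROVSKY AND D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] S. SCHLENKRICH, A. GRIEWANK, AND A. WALTHER, *On the local convergence of adjoint Broyden methods*, Math. Program., 121 (2010), pp. 221–247.

[12] O. SHAMIR, *A simple complexity lower bound for solving Ax = b*, arXiv:2609.10874, 2026.

[13] R. SILVA, M. ULBRICH, S. ULBRICH, AND L. N. VICENTE, *A globally convergent primal-dual interior-point filter method for nonlinear programming: New filter optimality measures and computational results*, preprint, 2008.

[14] M. ULBRICH, S. ULBRICH, AND L. N. VICENTE, *A globally convergent primal-dual interior-point filter method for nonlinear programming*, Math. Program., 100 (2004), pp. 379–410.

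[15] A. VLADU, *Interior point methods with a gradient oracle*, arXiv:2304.04550, 2023.

## Appendix: Proof of Lemma 5.3.

Define $\delta\in(0,1)$ by $1-2\delta/(1-\beta)=\sqrt\beta$, and let $C_\beta=31/\delta^2$. We condition on the internal randomness of the algorithm.

1. *Revealing $S$.* A product $Bh$ is computed by a backward query $S^Th$, followed by a forward query $S(h-\beta S^Th)$. After some queries, the information about $S$ consists of relations $Sv_i=u_i$, $i\le t$, where $(v_i)$ and $(u_i)$ are orthonormal bases of subspaces $\mathcal V_t$ and $\mathcal U_t$.

A query whose answer is already determined is skipped. Any other forward query amounts to choosing a unit vector $v\perp\mathcal V_t$ and receiving $u=Sv$. Any other backward query amounts to choosing a unit vector $u\perp\mathcal U_t$ and receiving $v=S^Tu$.

By invariance of the Haar measure and induction, the restriction $S:\mathcal V_t^\perp\to\mathcal U_t^\perp$ is, conditionally on the past, a uniformly distributed isometry (compare [3, Theorem 3.1]). So each answer is uniform on the unit sphere of $\mathcal U_t^\perp$ or $\mathcal V_t^\perp$.

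Let $\mathcal K$ be the span of $E$, $\mathcal V_t$, $\mathcal U_t$, and the vector just chosen, and put $k=m+2T$. The answer is uniform on the sphere of a space of dimension $d'\ge30k/\delta^2$. Its projection onto $\mathcal K$ is its projection onto a subspace of that space of dimension at most $k$. The squared norm of this projection has a beta distribution with mean at most $k/d'\le\delta^2/2$ and variance at most $2k/(d')^2$. By Chebyshev's inequality, it exceeds $\delta^2$ with probability at most $8/(900k)$.

There are at most $2T\le k$ answers. Thus, with probability at least $99/100$, every answer has a projection of norm at most $\delta$ onto its space $\mathcal K$. We work on this event.

2. *The effect of one query on volumes.* Let $P_t$ be the orthogonal projector onto $\mathcal V_t^\perp$, and define
$$S_t=\sum_{i\le t}u_iv_i^T,\qquad D_t=P_t(I-\beta S_t)^{-1}.$$
Then $D_0=I$, $\|D_t\|\le1/(1-\beta)$, and $D_t$ is the identity on $\mathcal V_t^\perp$. Moreover, $D_tE\subset E+\mathcal U_t+\mathcal V_t\subset\mathcal K$. When a pair $(v,u)$ is added, the resolvent identity gives
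$$D_{t+1}=\Phi D_t,\qquad\Phi=I-vv^T+\beta(D_{t+1}u)v^T.$$

Let $g\in\mathcal K$. For a backward query, $|v^Tg|\le\delta\|g\|$, so
$$\|\Phi g\|\ge\Big(1-\frac\delta{1-\beta}\Big)\|g\|\ge\beta^{1/2}\|g\|.$$
For a forward query, write $u=u'+u''$ with $u'\in\mathcal K$, $u''\perp\mathcal K$, and $\|u'\|\le\delta$. Since $\mathcal V_{t+1}\subset\mathcal K$, we have $D_{t+1}u''=u''$. Hence
$$\Phi g=(I-vv^T)g+\beta(v^Tg)u''+\beta(v^Tg)D_{t+1}u'.$$
The first two terms are orthogonal, and their sum has norm at least $\beta(1-\delta)\|g\|$. Therefore
$$\|\Phi g\|\ge\beta\Big(1-\frac{2\delta}{1-\beta}\Big)\|g\|=\beta^{3/2}\|g\|.$$

The map $\Phi$ fixes the hyperplane $v^\perp$ pointwise. It thus preserves volumes on any subspace $\mathcal L\subset v^\perp$. On any other subspace $\mathcal L\subset\mathcal K$, let $\mathcal L_0=\mathcal L\cap v^\perp$, and let $g\in\mathcal L$ be a unit vector orthogonal to $\mathcal L_0$. Then $\Phi$ multiplies volumes on $\mathcal L$ by
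$$\operatorname{dist}(\Phi g,\mathcal L_0)=\min_{g_0\in\mathcal L_0}\|\Phi(g-g_0)\|.$$
This factor is at least $\beta^{1/2}$ for a backward query and at least $\beta^{3/2}$ for a forward query. The final matrix $D=D_t$ consequently satisfies
$$\operatorname{vol}(Dg_1,\dots,Dg_J)\ge\beta^{2T}\operatorname{vol}(g_1,\dots,g_J)\qquad\text{for all }g_1,\dots,g_J\in E.$$

3. *Conclusion.* If $h$ was queried, then $\hat h=(1-\beta)^{-2}(h-\beta S^Th)$ lies in the final space $\mathcal V_t$. Thus $Bh=(I-\beta S_t)\hat h$, and $DBh=P_t\hat h=0$. It follows that
$$\|Dg_j\|=\|D(g_j-Bh_j)\|\le\frac{\|Bh_j-g_j\|}{1-\beta}.$$
Hadamard's inequality $\operatorname{vol}(Dg_1,\dots,Dg_J)\le\prod_j\|Dg_j\|$ completes the proof. □
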